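# First-Order Omniprediction: Betting, Refinement, and Near-Optimal Swap Regret for Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner who knows its loss function can obtain regret that scales with the loss $L^\star$ of its benchmark instead of the horizon $T$. An omnipredictor must serve all loss functions with one sequence of forecasts, and its known guarantees scale with $T$. We show that, for binary outcomes, ignorance of the loss is nearly free. A single forecaster gives every bounded decision maker contextual swap regret $O(\sqrt{L^\star\Lambda}+\Lambda\log^2T)$, where $L^\star$ is that decision maker's own benchmark loss and $\Lambda$ is logarithmic in $T$ and in the number of level sets of the benchmark class. The leading term is optimal. The same forecasts achieve the rate $(L^\star)^{1/3}$ for the square and logarithmic losses. More generally, for every proper loss they match the best first-order bound available to a forecaster designed for that loss, up to logarithmic factors and an additive term. The algorithm is a reduction to online regression with the logarithmic loss, and the analysis measures calibration in triangular discrimination.

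## 1 Introduction

In online omniprediction, a forecaster repeatedly sees a context and announces the probability of an event. Many agents act on the announcement, each with a loss function that the forecaster does not know. Every agent should do nearly as well by trusting the forecasts as by trusting the best predictor in a class $\mathcal H$ (Gopalan et al., 2022; Garg et al., 2024).

The worst case is well understood for binary events. One forecaster can give all bounded agents regret $O(\sqrt T)$ against fixed actions (Kleinberg et al., 2023), swap regret $O(\sqrt T\log T)$ (Hu and Wu, 2024), or regret $\widetilde O(\sqrt{T\log|\mathcal H|})$ against a finite class (Okoroafor et al., 2025).

An agent who learns alone can do better in two ways. It can replace $T$ by the loss $L^\star$ of its benchmark, which is called a *first-order* bound. This matters for rare events: if $L^\star$ is below $\sqrt T$, the guarantees above do not even give a constant-factor approximation. The agent can also exploit the curvature of its loss. Both improvements are normally obtained by tuning to the loss, and a shared forecaster cannot do that, since one sequence may be easy for one agent and hard for another. This leaves two questions.

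1. Can one forecaster give every agent a first-order bound in terms of its own loss?
2. Can one forecaster give every agent the optimal swap regret for its own loss?

We know of no earlier result on the first question. On the second, Luo et al. (2025) obtain swap regret $\widetilde O(T^{1/3})$ for the logarithmic loss and several smooth losses together. Their bound for general bounded losses is $\widetilde O(T^{2/3})$, and they leave its improvement to $\sqrt T$ open. Frongillo et al. (2026) study simultaneous rates for ordinary regret without contexts, and point to omniprediction as the analogous problem.

**Contributions.** We answer both questions positively with one algorithm, LogitSplit. It has first-order contextual swap regret for all bounded losses (Theorem 1), and a cube-root first-order bound for all losses no more curved than the logarithmic loss (Theorem 2). For each proper loss separately, it nearly matches any guarantee that a specialized forecaster can offer for classes of the same size (Theorem 3).

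**Technical highlights.** Foster and Krishnamurthy (2021) showed that squared error is too coarse to give first-order bounds for plug-in decisions, and that the logarithmic loss succeeds because it controls the *triangular discrimination*. Their setting has one decision problem and a well-specified model. We bring their principle to all decision problems at once, with no model, in two steps.

1. *Calibration in triangular discrimination.* Log loss regressors bet against the forecasts, and the forecaster keeps them from profiting. This bounds the triangular discrimination between each forecast and the matching empirical frequencies. A short inequality turns that bound into a regret bound at the scale of each agent.
2. *Refinement in logit coordinates.* A forecast value is replaced by two finer ones once it has been used often enough. Finer values increase swap regret, but we show that every refinement certifies a corresponding amount of benchmark loss for every agent.

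**On the scope of the results.** The main theorems concern binary outcomes. Appendix C treats many outcomes, for ordinary regret without contexts. Optimality in Theorem 3 holds for each loss, but in the worst case over classes of a given size. We do not claim optimality for each individual class.

### 1.1 Organization

Section 2 states the algorithm and the theorems, and Section 3 explains the analysis. Section 4 gives examples and Section 5 discusses earlier work. The appendices contain the remaining proofs.

## 2 A First-Order Forecaster for All Losses

There are $T\ge3$ rounds. In round $t$, an adversary who knows the past chooses $x_t\in\mathcal X$ and $y_t\in\{0,1\}$. The forecaster sees $x_t$, draws a forecast $p_t\in[0,1]$, and then sees $y_t$.

An agent who best-responds to forecasts, with a fixed rule for ties, incurs a *proper* loss $\ell(p,y)\ge0$. The simplest example is the *threshold agent* $v\in[0,1]$. It takes action 1 if $p>v$, action 0 if $p<v$, and a fixed action if $p=v$. Its loss $\ell_v(p,y)$ is $v$ for action 1 when $y=0$, is $1-v$ for action 0 when $y=1$, and is zero otherwise.

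By the representation of Schervish (1989), every bounded proper loss has the form
$$\ell(p,y)=\ell(y,y)+\int\ell_v(p,y)\,d\mu(v) \tag{1}$$
for a nonnegative measure $\mu$ of mass at most $\ell(0,1)+\ell(1,0)$. An atom of $\mu$ may be divided between the two rules for ties, and none of our arguments depends on the rule. The square loss has $d\mu=2\,dv$. The logarithmic loss also has this form, with $d\mu=dv/(v(1-v))$.

From now on, a proper loss means a loss of the form (1) that is finite for $p\in(0,1)$. We take $\ell(y,y)=0$, since subtracting this term preserves regret and can only lower the benchmark loss.

Fix a class $\mathcal H$ of functions $\mathcal X\to[0,1]$. The *contextual swap regret* lets the benchmark choose a different hypothesis for each forecast value:
$$L^\star_\ell=\sum_{p}\ \inf_{h\in\mathcal H}\sum_{t:p_t=p}\ell(h(x_t),y_t),\qquad \mathrm{Reg}_\ell=\sum_{t=1}^T\ell(p_t,y_t)-L^\star_\ell .$$
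Let $L^\circ_\ell\ge L^\star_\ell$ be the loss of the best single hypothesis. *Ordinary regret* is measured against $L^\circ_\ell$. Our upper bounds imply the same bounds for ordinary regret, with $L^\circ_\ell$ in place of $L^\star_\ell$.

The *tests* of $\mathcal H$ are the sets $\{x:h(x)>v\}$ and $\{x:h(x)\ge v\}$, for $h\in\mathcal H$ and $v\in[0,1]$, together with their complements. We write $\mathcal C$ for the set of tests and identify each test with its indicator.

**Additional notation.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. We write
$$\nu(p)=p(1-p),\qquad z(p)=\log\frac p{1-p},\qquad Z=\lceil\log T\rceil,\qquad B_\ell=\int\min\{1,T\nu(v)\}\,d\mu(v).$$
Thus $B_\ell\le2$ when $\ell$ takes values in $[0,1]$, and $B_\ell\lesssim Z$ for the logarithmic loss.

### 2.1 Algorithm and Main Results

**Regression oracles.** The algorithm accesses $\mathcal H$ through the following primitive. Let $\mathcal G=\{2^{-j}:1\le j\le\lceil\log_2T\rceil\}$.

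**Assumption 1.** There is $R\ge0$ such that, for each $b\in[0,1]$, a deterministic online algorithm maps the past and $x_t$ to a bet $\theta_t\in[0,1/2]$ and guarantees
$$\sum_t\log\big(1+\eta c(x_t)(y_t-b)\big)-\sum_t\log\big(1+\theta_t(y_t-b)\big)\le R$$
for all $c\in\mathcal C$, all $\eta\in\mathcal G$, and all sequences of length at most $T$.

For $b\in(0,1)$, the left side is the log loss regret of the predictions $b+\theta_t\nu(b)$ against the function $b+\eta c(x)\nu(b)$.

If $|\mathcal C|\le N$, the assumption holds with $R=\log(NT)$. Indeed, let $\theta_t$ be the average of $\eta c(x_t)$ over pairs $(c,\eta)$, each weighted by the product of its past factors. The algorithm's product is then the average of their products.

Given a failure probability $\delta$, set
$$\Lambda=R+\log(12T^2/\delta).$$

**The algorithm.** A *cell of depth $k\ge0$* is a closed interval $I=[a_I,b_I]$ whose logits form a dyadic interval $[j2^{-k},(j+1)2^{-k}]\subseteq[-Z,Z]$. Its forecast $p_I$ has the midpoint of this interval as its logit. There are also two *end cells* of depth 0, namely $\{p:z(p)\le-Z\}$ and $\{p:z(p)\ge Z\}$. They contain 0 and 1, and their forecasts have logits $-Z$ and $Z$.

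A cell of depth $k$ has *capacity*
$$n_I=\big\lceil500\,\Lambda\,4^k/\nu(p_I)\big\rceil .$$
The end cells have capacity greater than $T$, so they are never split.

Each cell owns two copies of the oracle. The upper copy uses $b=b_I$ and the labels $y_t$. The lower copy uses $b=1-a_I$ and the labels $1-y_t$. Their wealths $W_I^+$ and $W_I^-$ start at 1.

> **Algorithm 1 (LogitSplit).** Initially the cells of depth 0 are active. In round $t$:
>
> 1. For an active cell $I$, let $\theta_I^\pm$ be the bets its oracles would make on $x_t$, and let $F(I)=W_I^+\theta_I^+-W_I^-\theta_I^-$.
> 2. If the leftmost active cell has $F\le0$, let $I_t$ be that cell. Otherwise, if the rightmost has $F\ge0$, let $I_t$ be that cell. Otherwise, find adjacent active cells with $F(I)>0\ge F(I')$, and draw $I_t\in\{I,I'\}$ so that $\mathbb E F(I_t)=0$.
> 3. Forecast $p_t=p_{I_t}$ and observe $y_t$.
> 4. For $I=I_t$, multiply $W_I^+$ by $1+\theta_I^+(y_t-b_I)$ and $W_I^-$ by $1+\theta_I^-(a_I-y_t)$. Update the two oracles of $I$.
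> 5. If $I_t$ has now been used $n_{I_t}$ times, *split* it: replace it by its two children.

Binary search implements step 2 with $O(\log T)$ oracle evaluations. The algorithm never refers to an agent's loss.

**Theorem 1 (Main theorem).** *Under Assumption 1, with probability at least $1-\delta$, every proper loss $\ell$ with values in $[0,1]$ satisfies*
$$\mathrm{Reg}_\ell\lesssim\sqrt{L^\star_\ell\,\Lambda}+\Lambda\log^2T .$$

With $N\ge T/\delta$ tests, the leading term is $\sqrt{L^\star_\ell\log N}$. This is the optimal order even for ordinary regret and a single known classification loss.

Curved losses obtain a faster rate from the same forecasts.

**Theorem 2 (Curved losses).** *On the event of Theorem 1, every proper loss with $d\mu\le\beta\,dv/\nu(v)$ satisfies*
$$\mathrm{Reg}_\ell\lesssim(\beta\Lambda)^{2/3}(L^\star_\ell)^{1/3}\log^{8/3}T+\beta\Lambda\log^2T .$$

The logarithmic loss has $\beta=1$ and the square loss has $\beta=1/2$. For smooth strictly proper losses, the condition is $1/\beta$-mixability (van Erven et al., 2012).

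Other losses have other rates, and the algorithm adapts to each of them.

**Theorem 3 (Near-optimality for every loss).** *Let $N\ge(T/\delta)^2$ exceed a sufficiently large absolute constant. Suppose $|\mathcal C|\le N$, and take $R=\log(NT)$. On the event of Theorem 1, the following holds for every proper loss $\ell$ and every nondecreasing function $\Psi\ge0$.*

*Suppose that, for every class with at most $N$ members and at most $N$ tests, some forecaster that knows $\ell$ guarantees $\mathbb E\,\mathrm{Reg}_\ell\le\Psi(\mathbb EL^\circ_\ell)$ for all distributions over sequences of length $T$. Then LogitSplit satisfies*
$$\mathrm{Reg}_\ell\lesssim\Psi(L^\star_\ell)\log^3T+B_\ell\Lambda\log T .$$

*The conclusion also holds, with $\log^2T$ in place of $\log^3T$, if the assumed guarantee concerns only ordinary regret but covers all classes with at most $N$ tests.*

## 3 Overview of Analysis

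We first look at a single forecast value, which shows what notion of calibration is needed. We then account for the whole tree of cells, and finally compare that account with a lower bound.

### 3.1 Warmup: A Single Forecast Value

Suppose that the forecast $p$ is used on $m$ rounds whose outcomes have mean $q$. Switching its action on these rounds helps the threshold agent $v$ only when $v$ lies between $p$ and $q$, and then it gains $m|q-v|$.

The squared calibration error $m(p-q)^2$ does not control this gain at first order. Take $p=0$, $m=T$ and $q=T^{-1/2}$, so that the squared error is 1. The agent $v=1/T$ loses about $\sqrt T$, although always taking action 1 costs it at most 1. This is the calibration counterpart of the failure of least squares found by Foster and Krishnamurthy (2021).

Following them, we use the triangular discrimination between Bernoulli distributions,
$$D_\Delta(p,q)=\frac{(p-q)^2}{p+q}+\frac{(p-q)^2}{2-p-q}=\frac{(p-q)^2}{2\,\nu\big(\frac{p+q}2\big)} .$$
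Its square root is a metric (see Topsøe, 2000). It controls every threshold agent at that agent's own scale.

**Lemma 1.** *If $v$ lies between $p$ and $q$, then $|p-v|\,|q-v|\le\nu(v)\,D_\Delta(p,q)$.*

**Proof.** By symmetry, assume $v=(1-\lambda)p+\lambda q$ with $\lambda\le1/2$. Then $v=(1-2\lambda)p+2\lambda\frac{p+q}2$. Since $\nu$ is concave and nonnegative, $\nu(v)\ge2\lambda\,\nu(\frac{p+q}2)$. Hence $\nu(v)D_\Delta(p,q)\ge\lambda(p-q)^2\ge|p-v||q-v|$. ∎

Steps 1–4 of the algorithm provide this kind of calibration.

**Lemma 2 (Calibration).** *With probability at least $1-\delta$, the following holds for every cell $I$ and every test $c$. Suppose that $m\ge1$ rounds have $I_t=I$ and $c(x_t)=1$. Let $q$ be their mean outcome, and let $q'$ be the point of $I$ nearest to $q$. Then*
$$m\,D_\Delta(q,q')\le24\Lambda\qquad\text{and}\qquad m\,D_\Delta(q,p_I)\lesssim\Lambda .$$

This is the event in Theorems 1–3. The rest of the upper bound analysis is deterministic and assumes it.

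### 3.2 Many Forecast Values: Paying for Refinement

For $p\in(0,1)$, define
$$\kappa(v,p)=\min\Big\{\frac vp,\frac{1-v}{1-p}\Big\},\qquad G(p)=\int\kappa(v,p)\,d\mu(v).$$
When $y\sim\mathrm{Ber}(p)$, the forecast $p$ has expected loss $\nu(p)\kappa(v,p)$ under $\ell_v$, and $\nu(p)G(p)$ under $\ell$. Write $k_I$ for the depth of $I$, and set
$$r_I(v)=|z(v)-z(p_I)|,\qquad \phi_I(v)=1+\min\{2^{k_I},1/r_I(v)\}.$$

**Lemma 3 (Per-cell inequalities).** *For every cell $I$, every $v\in(0,1)$ and every $h\in\mathcal H$,*
$$\sum_{t:I_t=I}\big(\ell_v(p_t,y_t)-\ell_v(h(x_t),y_t)\big)\lesssim\Lambda\,\kappa(v,p_I)\,\phi_I(v). \tag{2}$$
*If $I$ was split, then also*
$$\sum_{t:I_t=I}\ell_v(h(x_t),y_t)\ge\Lambda\,\kappa(v,p_I)\,4^{k_I}. \tag{3}$$

The same factor $\kappa$ appears in both inequalities. The regret in a cell grows at most like $2^k$, while the benchmark loss in a split cell grows like $4^k$. This is why one splitting rule gives every agent a square-root bound in its own loss.

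**Proposition 1.** *Let $\mathcal S$ be the set of split cells. Every proper loss satisfies*
$$\mathrm{Reg}_\ell\lesssim\Lambda ZB_\ell+\Lambda\sum_{I\in\mathcal S}\int\kappa(v,p_I)\phi_I(v)\,d\mu(v), \tag{4}$$
$$\sum_{I\in\mathcal S}\frac{4^{k_I}}{\nu(p_I)}\le\frac T\Lambda,\qquad\sum_{I\in\mathcal S}4^{k_I}G(p_I)\le\frac{L^\star_\ell}\Lambda. \tag{5}$$

### 3.3 A Modulus That Bounds Regret from Both Sides

A *packing* of width $w\in(0,1]$ is a finite set $P$ of intervals $J=\{v:z(v)\in[jw,(j+1)w)\}$ with distinct integers $j$. Let $p_J$ be the point of $J$ with the middle logit, and define
$$\mathrm{val}(P)=\frac1w\sum_{J\in P}\mu(J),\qquad \mathrm{time}(P)=\frac1{w^2}\sum_{J\in P}\frac1{\nu(p_J)},\qquad \mathrm{cost}(P)=\frac1{w^2}\sum_{J\in P}G(p_J).$$
Up to constants, these are the regret, the number of rounds and the loss involved in learning, for each $J$, on which side of $J$ a nearby bias lies. Let
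$$M_\ell(\tau,\lambda)=\sup\{\mathrm{val}(P):\ \mathrm{time}(P)\le\tau,\ \mathrm{cost}(P)\le\lambda\}.$$
The empty packing is allowed.

**Proposition 2 (Upper bound).** *There is an absolute constant $C_1$ such that every proper loss satisfies*
$$\mathrm{Reg}_\ell\lesssim\Lambda Z^2\,M_\ell\big(C_1T/\Lambda,\ C_1L^\star_\ell/\Lambda\big)+\Lambda ZB_\ell .$$

**Proposition 3 (Lower bound).** *Let $P$ be a nonempty packing, and let $g\ge1$ be an integer with $g\cdot\mathrm{time}(P)\le T$. Each statement below holds for some class with at most $8^gT$ tests and some distribution over sequences with $\mathbb EL^\circ_\ell\lesssim g\cdot\mathrm{cost}(P)$.*

*(a) Every forecaster has expected ordinary regret $\gtrsim g\cdot\mathrm{val}(P)$.*

*(b) The class has at most $8^gT$ members, and every forecaster has $\mathbb E\,\mathrm{Reg}_\ell\gtrsim g\cdot\mathrm{val}(P)/Z$.*

So whenever LogitSplit has large regret for some loss, its tree yields an instance that is hard for every forecaster under that loss.

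For the loss $\ell_{1/2}$, one interval containing $1/2$ gives the lower bound $\sqrt{gL}$ at benchmark loss $L$. For the square and logarithmic losses, cutting a unit interval of logits near zero into equal parts gives $g^{2/3}L^{1/3}$. Both apply for $g\lesssim L\lesssim T$, so the exponents in Theorems 1 and 2 are tight.

## 4 Examples

**Example 1 (No contexts).** Let $\mathcal H$ be the constant functions, so that there are two tests. Every bounded agent, with any number of actions, has swap regret
$$O\big(\sqrt{L^\star_\ell\log(T/\delta)}+\log^3(T/\delta)\big).$$
Even at $L^\star_\ell=T$, this improves on the bound of Hu and Wu (2024). Swap regret for the logarithmic loss is the KL-calibration error, and the same forecasts keep it at $\widetilde O(T^{1/3})$ with high probability. This settles the question of Luo et al. (2025).

**Example 2 (Finite and Littlestone classes).** If $\mathcal H$ is finite and each member takes at most $A$ values, then $\Lambda\lesssim\log(|\mathcal H|AT/\delta)$. If $\mathcal C$ has Littlestone dimension $d$, there are at most $(T+1)^d$ online experts such that any test is reproduced on the sequence by one of them (Ben-David et al., 2009). Averaging over these experts gives $\Lambda\lesssim d\log T+\log(T/\delta)$.

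**Example 3 (Isotonic regression).** The nondecreasing functions on $\{1,\dots,T\}$ have at most $2T+2$ tests. Theorem 2 gives regret $\widetilde O((L^\circ_\ell)^{1/3}+1)$ for the square and logarithmic losses together. Kotłowski et al. (2016) obtain $\widetilde O(T^{1/3})$ with a separate algorithm for each.

**Example 4 (Agnostic plug-in decisions).** Run the algorithm with $\delta=1/T$ on $T$ i.i.d. examples, and keep its forecasting rule from a uniformly random round. By Theorem 1 and Jensen's inequality, every proper loss with values in $[0,1]$ has expected excess risk
$$O\big(\sqrt{\rho_\ell\Lambda/T}+\Lambda\log^2T/T\big),\qquad \rho_\ell=\inf_{h\in\mathcal H}\mathbb E\,\ell(h(x),y).$$
No realizability assumption is needed.

## 5 Related Work

**Forecasting for unknown agents.** Calibration gives low swap regret to all agents (Foster and Vohra, 1998), but $\ell_1$ calibration error cannot be kept at $\sqrt T$ (Qiao and Valiant, 2021). Kleinberg et al. (2023) avoid this obstacle for ordinary regret by decomposing losses into thresholds. Hu and Wu (2024) do so for swap regret by charging each threshold's regret to the biases of individual forecast values. We use both ideas, and (2) is a scale-sensitive form of their charging argument. Luo et al. (2025) measure calibration in KL divergence and use a fixed nonuniform grid.

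**Omniprediction.** Gopalan et al. (2023) introduced the contextual swap benchmark. Garg et al. (2024) rule out $\sqrt T$ rates for a stronger notion in which the loss may also change with the forecast value. Here each agent keeps one loss.

The closest upper bounds we know are those of Okoroafor et al. (2025) for ordinary regret and Okoroafor (2026) for swap regret. The latter uses a Bernstein-type multicalibration condition to obtain rates $\sqrt T$ for bounded losses and $T^{1/3}$ for smoother families. Liu et al. (2026) study omniprediction for all mixable losses. For a small class and a known mixable loss, ordinary regret can be $O(\log|\mathcal H|)$. We do not obtain that rate, and Proposition 3(b) shows that it is impossible for swap regret.

**Algorithmic ingredients.** Choosing forecasts so that bettors cannot profit is defensive forecasting (Vovk et al., 2005). Randomizing between two adjacent values follows Foster (1999). Refining a partition where it is used often is familiar from bandits in metric spaces (Kleinberg et al., 2008) and has been applied to multicalibration (Huang et al., 2026). What we add is the capacity rule in logit coordinates, the paired inequalities (2) and (3), and the two-sided comparison through $M_\ell$.

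## 6 Discussion

For binary outcomes, one sequence of forecasts can adapt to both the shape and the size of every agent's loss. We do not know whether the factor $\log^2T$ in the additive term of Theorem 1 is needed, or whether the logarithmic overhead in Theorem 3 can be removed. It would also be useful to replace the online oracle by an offline one when contexts are i.i.d., and to find the analogue of $M_\ell$ for more than two outcomes.

## References

- Ben-David, Pál and Shalev-Shwartz (2009). Agnostic online learning. COLT.
- van Erven, Reid and Williamson (2012). Mixability is Bayes risk curvature relative to log loss. JMLR.
- D. J. Foster and Krishnamurthy (2021). Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. arXiv:2107.02237.
- D. P. Foster (1999). A proof of calibration via Blackwell's approachability theorem. Games and Economic Behavior.
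- D. P. Foster and Vohra (1998). Asymptotic calibration. Biometrika.
- Frongillo, Luo, Mehta and Schneider (2026). Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527.
- Garg, Jung, Reingold and Roth (2024). Oracle efficient online multicalibration and omniprediction. arXiv:2307.08999.
- Gopalan, Kalai, Reingold, Sharan and Wieder (2022). Omnipredictors. ITCS.
- Gopalan, Kim and Reingold (2023). Swap agnostic learning, or characterizing omniprediction via multicalibration. NeurIPS.
- Hu and Wu (2024). Predict to minimize swap regret for all payoff-bounded tasks. FOCS.
- Huang, Morgenstern, Roth and Zhang (2026). Instance-adaptive online multicalibration. Preprint, cited from memory.
- Kleinberg, Paes Leme, Schneider and Teng (2023). U-calibration: Forecasting for an unknown agent. COLT.
- Kleinberg, Slivkins and Upfal (2008). Multi-armed bandits in metric spaces. STOC.
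- Kotłowski, Koolen and Malek (2016). Online isotonic regression. COLT.
- Liu, Luo and Ratliff (2026). Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023.
- Luo, Senapati and Sharan (2024). Optimal multiclass U-calibration error and beyond. NeurIPS.
- Luo, Senapati and Sharan (2025). Simultaneous swap regret minimization via KL-calibration. NeurIPS.
- Okoroafor (2026). Fast rates for swap-agnostic learning of proper losses. Preprint, cited from memory.
- Okoroafor, Kleinberg and Kim (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.
- Qiao and Valiant (2021). Stronger calibration lower bounds via sidestepping. STOC.
- Schervish (1989). A general method for comparing probability assessors. Annals of Statistics.
- Topsøe (2000). Some inequalities for information divergence and related measures of discrimination. IEEE Transactions on Information Theory.
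- Vovk, Takemura and Shafer (2005). Defensive forecasting. AISTATS.

## A Proofs for the Upper Bounds

### A.1 Preliminaries

Let $u=(p+q)/2$. We have $\nu(u)\le\nu(p)+|p-q|$, $\nu(u)\ge\nu(p)/2$ and $\nu(u)\ge|p-q|/4$. Therefore
$$\frac12\cdot\frac{(p-q)^2}{\nu(p)+|p-q|}\le D_\Delta(p,q)\le\frac{3(p-q)^2}{\nu(p)+|p-q|}. \tag{6}$$

With respect to $z(p)$, the derivatives of $p$, $\log p$, $\log(1-p)$ and $\log\nu(p)$ are $\nu(p)$, $1-p$, $-p$ and $1-2p$. So moving $z(p)$ by $r$ changes each of
$$p,\quad 1-p,\quad \nu(p),\quad \kappa(v,p),\quad \kappa(p,v),\quad G(p)$$
by a factor of at most $e^r$. We call this *stability*.

We also have
$$e^{-|z(v)-z(p)|}\le\kappa(v,p)\le\min\Big\{1,\frac{\nu(v)}{\nu(p)}\Big\},\qquad\kappa(v,p)\,G(v)\le G(p). \tag{7}$$
The lower bound follows from stability and $\kappa(v,v)=1$. For the upper bound, one of the two ratios defining $\kappa$ is at most 1, and $\min\{v(1-p),(1-v)p\}\le\nu(v)$. The last inequality follows by integrating $\kappa(u,v)\kappa(v,p)\le\kappa(u,p)$ against $d\mu(u)$.

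All forecasts lie in $(0,1)$, so the agents $v\in\{0,1\}$ lose nothing by following them. We omit these agents from the upper bounds. Every cell that becomes active has $4^k\le T$, since it has depth 0 or its parent had capacity at most $T$.

### A.2 Proof of Proposition 1

Any assignment of hypotheses to forecast values gives an assignment to cells. Fix one, integrate (2) against $\mu$, and sum over the cells that were used.

The $2Z+2$ cells of depth 0 have $\phi_I\le2$ and $\nu(p_I)\gtrsim1/T$. By (7), they contribute $O(\Lambda ZB_\ell)$.

Every other used cell $I'$ is one of the two children of some $I\in\mathcal S$. The logits of their forecasts differ by $2^{-k_I-2}$. Hence $\phi_{I'}\le2\phi_I$ and $\kappa(v,p_{I'})\le2\kappa(v,p_I)$. This proves (4).

The first part of (5) follows from $\sum_{I\in\mathcal S}n_I\le T$. For the second, integrate (3), sum over $\mathcal S$, and take the infimum over assignments. ∎

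### A.3 Proof of Theorem 1

Fix $\epsilon\in(0,1]$. In (4), use $\phi_I\le\epsilon4^{k_I}+(\phi_I-\epsilon4^{k_I})_+$. By (5), the first terms contribute at most $\epsilon L^\star_\ell$. Since $\kappa\le1$ and $\mu$ has mass at most 2,
$$\mathrm{Reg}_\ell\lesssim\Lambda Z+\epsilon L^\star_\ell+\Lambda\sup_v\sum_{I\in\mathcal S}\big(\phi_I(v)-\epsilon4^{k_I}\big)_+ .$$
For fixed $v$, the last sum is at most
$$\sum_{I\in\mathcal S}\Big(1-\frac\epsilon24^{k_I}\Big)_++\sum_{I\in\mathcal S}\Big(\min\Big\{2^{k_I},\frac1{r_I(v)}\Big\}-\frac\epsilon24^{k_I}\Big)_+ .$$

The first sum involves only depths with $4^k\le2/\epsilon$. There are at most $2Z\cdot2^k$ split cells of depth $k$, so this sum is $O(Z/\sqrt\epsilon)$.

The second sum involves only cells with $2^k\le2/\epsilon$ and $2^kr_I(v)\le2/(\epsilon2^k)$. For each integer $j\ge0$, at most two split cells of depth $k$ have $2^kr_I(v)\in[j,j+1)$, and each contributes at most $2^k/\max\{1,j\}$. The second sum is therefore at most a constant times
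$$\sum_{k:\,2^k\le2/\epsilon}2^k\Big(1+\log\frac2{\epsilon2^k}\Big)\lesssim\frac1\epsilon\sum_{i\ge0}2^{-i}(1+i)\lesssim\frac1\epsilon .$$

Since $Z/\sqrt\epsilon\le Z^2+1/\epsilon$, we obtain
$$\mathrm{Reg}_\ell\lesssim\epsilon L^\star_\ell+\Lambda/\epsilon+\Lambda Z^2 .$$
The parameter $\epsilon$ appears only in the analysis, so we may take $\epsilon=\min\{1,\sqrt{\Lambda/L^\star_\ell}\}$ separately for each loss. ∎

### A.4 Proof of Proposition 2

Write $M=M_\ell(C_1T/\Lambda,C_1L^\star_\ell/\Lambda)$, with $C_1$ large enough to cover the absolute constants in the time and cost bounds below. We have
$$\kappa(v,p_I)\phi_I(v)\le\mathbf 1\{r_I(v)\le1\}\min\{2^{k_I},1/r_I(v)\}+2\kappa(v,p_I).$$
We bound the contributions of these two terms to the sum in (4).

**The local term.** Fix a depth $k$ and let $w=2^{-k}$. For each integer $j$ with $|j|\le2^k$, translate all split cells of depth $k$ by $jw$ in logit coordinates and make them half-open. This gives a packing $P_j$. By stability and (5), its time is at most $eT/\Lambda$ and its cost is at most $eL^\star_\ell/\Lambda$. So $\mathrm{val}(P_j)\le M$.

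The translates of $I$ cover $\{v:r_I(v)\le1\}$. On the $j$th translate,
$$\min\{2^k,1/r_I(v)\}\le\frac4{w(1+|j|)} .$$
Depth $k$ thus contributes at most $\sum_j4\,\mathrm{val}(P_j)/(1+|j|)\lesssim(k+1)M$. Since $k\le\log_4T$, all depths together contribute $O(Z^2M)$.

**The remaining term.** We must bound $\sum_{I\in\mathcal S}G(p_I)$. Fix a cell of depth 0 that contains $s\ge1$ split cells, and let $p$ be its forecast. Fewer than $s/2$ of its subcells have $2^k<s/4$. Hence the sum of $4^{k_I}$ over its split cells is at least $s^3/32$. Stability and (5) give
$$s^3/\nu(p)\lesssim T/\Lambda,\qquad s^3G(p)\lesssim L^\star_\ell/\Lambda. \tag{8}$$

These $s$ cells contribute at most a constant times $\int s\kappa(v,p)\,d\mu(v)$. By (7) and (8), the integrand is $O(T\nu(v))$. Partition the logit line into intervals $U=[j,j+1)$, identified with subsets of $(0,1)$. Let $u$ be the point with the middle logit of $U$, and put $\kappa_U=\kappa(u,p)$.

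If $s\kappa_U<1$, the integrand is $O(\min\{1,T\nu(v)\})$ on $U$. All such intervals together contribute $O(B_\ell)$.

If $s\kappa_U\ge1$, then $T\nu(u)\gtrsim1$, so there are $O(Z)$ such intervals. Cut $U$ into $\lfloor s\kappa_U\rfloor$ equal parts to obtain a packing $P$. Stability and (7) give
$$\mathrm{time}(P)\lesssim\frac{s^3\kappa_U^3}{\nu(u)}\le\frac{s^3}{\nu(p)},\qquad\mathrm{cost}(P)\lesssim s^3\kappa_U^3G(u)\le s^3G(p).$$
By (8), $\mathrm{val}(P)\le M$. The contribution of $U$ is at most a constant times $s\kappa_U\mu(U)\le2\,\mathrm{val}(P)\le2M$.

Each cell of depth 0 therefore contributes $O(B_\ell+ZM)$. There are $O(Z)$ of them, and substituting into (4) completes the proof. ∎

### A.5 Proof of Theorem 2

In logit coordinates, $\mu$ has density at most $\beta$. Since $\nu(v)\le e^{-|z(v)|}$, we get $B_\ell\lesssim\beta Z$.

Let $P$ have width $w$ and time at most $C_1T/\Lambda$. Group its intervals by the integer part of $z(p_J)$. The time bound forces $\nu(p_J)\gtrsim1/T$, so there are $O(Z)$ groups.

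Consider a group $Q$ of $n$ intervals with total mass $\gamma$. The density bound gives $\gamma\le\beta wn$ and $\gamma\le2\beta$. By (7), $G(p_J)\ge e^{-2}\gamma$ for each $J\in Q$. Thus
$$\mathrm{val}(Q)^3=\frac{\gamma^3}{w^3}\le\frac{2\beta^2n\gamma}{w^2}\lesssim\beta^2\,\mathrm{cost}(Q).$$
Hölder's inequality over the groups gives $\mathrm{val}(P)\lesssim(\beta Z)^{2/3}\mathrm{cost}(P)^{1/3}$. Now apply Proposition 2. ∎

### A.6 Proofs for Supporting Results

**Proof of Lemma 2.** There are at most $2+4Z\sqrt T\le6T^2$ cells with $4^k\le T$. Let $W$ be the sum of both wealths over all these cells, active or not. If $I$ is selected in round $t$, then for any $u\in I$ the change in $W$ is
$$W_I^+\theta_I^+(y_t-b_I)+W_I^-\theta_I^-(a_I-y_t)\le F(I)(y_t-u).$$
In the three cases of step 2, take $u=0$, $u=1$, and the common endpoint of the two cells, respectively. In each case the expected change, given the past and $(x_t,y_t)$, is at most zero.

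So $W$ is a nonnegative supermartingale. By Markov's inequality, with probability at least $1-\delta$ all final wealths are at most $12T^2/\delta$. We work on this event.

The first claim is trivial if $q\in I$. Suppose $q>b=b_I$; the case $q<a_I$ is symmetric. Put $E=m(q-b)$ and $V=m\nu(b)$, so that $V+E\le m(1-b^2)\le T$. Over the $m$ rounds in question,
$$\sum_t(y_t-b)^2=V+(1-2b)E\le V+E .$$
Assumption 1 and the bound $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ give
$$\eta E-\eta^2(V+E)\le\Lambda\qquad\text{for all }\eta\in\mathcal G.$$

If $E\ge2$, then $\eta^\star=E/(2(V+E))$ lies in $[1/T,1/2]$. Choosing $\eta\in\mathcal G\cap[\eta^\star/2,\eta^\star]$ yields $E^2/(V+E)\le8\Lambda$. This inequality is immediate if $E<2$. By (6), $mD_\Delta(q,q')\le24\Lambda$.

Since $\sqrt{D_\Delta}$ is a metric, the second claim follows once we show $mD_\Delta(q',p_I)\lesssim\Lambda$. For an end cell, (6) gives $D_\Delta(q',p_I)\le3|q'-p_I|\le3/T$. For any other cell, stability gives $|q'-p_I|\le\nu(p_I)2^{-k_I}$. Then $D_\Delta(q',p_I)\le3\nu(p_I)4^{-k_I}$, and we conclude using $m\le n_I$. ∎

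**Proof of Lemma 3.** Write $p=p_I$, $k=k_I$ and $r=r_I(v)$.

*Inequality (2).* The contexts on which agent $v$ acts differently under $h(x)$ and under $p$ form a test. Let $m$ and $q$ be as in Lemma 2 for this test; if $m=0$, there is nothing to prove. The left side of (2) is $m(q-v)$ if the action under $p$ is 0, and $m(v-q)$ otherwise. So it is positive only if $v$ lies between $p$ and $q$, and then it equals $m|q-v|$.

If $r>2^{-k}$, Lemmas 1 and 2 give
$$m|q-v|\lesssim\frac{\Lambda\,\nu(v)}{|p-v|}=\frac{\Lambda\,\kappa(v,p)}{1-e^{-r}}\le\Lambda\,\kappa(v,p)\Big(1+\frac1r\Big).$$
To check the equality when $p<v$, use $\kappa(v,p)=\frac{1-v}{1-p}$ and $1-e^{-r}=\frac{v-p}{v(1-p)}$. The case $p>v$ is symmetric.

If $r\le2^{-k}$, put $E=m|q-p|\ge m|q-v|$. Lemma 2 and (6) give $E^2\lesssim\Lambda(m\nu(p)+E)$. Since $m\nu(p)\le n_I\nu(p)\lesssim\Lambda4^k$, we get $E\lesssim\Lambda2^k$. This suffices because $\kappa(v,p)\ge1/e$.

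*Inequality (3).* Under $h$, agent $v$ takes one of its two actions on $m\ge n_I/2$ of the rounds with $I_t=I$. These rounds are selected by a test. Let $q$ and $q'$ be as in Lemma 2. By stability,
$$m\,\nu(q')\ge250e^{-1/2}\Lambda>144\Lambda .$$
If $q\le q'/2$ or $1-q\le(1-q')/2$, then $D_\Delta(q,q')\ge\nu(q')/6$, which contradicts Lemma 2. Hence $q\ge e^{-1/2}p/2$ and $1-q\ge e^{-1/2}(1-p)/2$.

The loss on these rounds is either $m(1-v)q$ or $mv(1-q)$. In both cases it is at least
$$\tfrac14e^{-1/2}\,n_I\,\nu(p)\,\kappa(v,p)\ge\Lambda4^k\kappa(v,p). \qquad∎$$

## B Proofs for the Lower Bounds

### B.1 Proof of Theorem 3

Here $\Lambda=\log(12NT^3/\delta)$, so $\log N\le\Lambda\lesssim\log N$. Let $g=\lfloor c\Lambda\rfloor$ for a small absolute constant $c$. Since $N$ is large and $T\le\sqrt N$, we have $g\ge1$, $g\gtrsim\Lambda$ and $8^gT\le N$.

Fix $L\ge0$ and a nonempty packing $P$ with time at most $C_1T/\Lambda$ and cost at most $C_1L/\Lambda$. For small enough $c$, we have $g\cdot\mathrm{time}(P)\le T$, and the instances of Proposition 3 satisfy $\mathbb EL^\circ_\ell\le L$.

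Part (b) and the assumed guarantee give $g\cdot\mathrm{val}(P)\lesssim Z\,\Psi(L)$. Therefore
$$\Lambda\,M_\ell(C_1T/\Lambda,\ C_1L/\Lambda)\lesssim Z\,\Psi(L)\qquad\text{for every }L\ge0 .$$
Under the assumption on ordinary regret, part (a) gives the same inequality without the factor $Z$. These inequalities are deterministic, so we may insert $L=L^\star_\ell$ and apply Proposition 2. ∎

### B.2 Proof of Proposition 3

We may assume $\mathrm{val}(P)>0$, since the construction below gives nonnegative expected regret in any case. The time bound implies $|P|\le T/4$.

**Construction.** For part (b) only, first discard the intervals whose mass is below $1/|P|$ times the largest mass. This loses at most half the value. Divide the rest into $O(Z)$ groups within which masses differ by a factor of at most 2, and keep the group of largest value.

For both parts, now keep only the most valuable residue class modulo 4 of the indices $j$. Call the surviving intervals $J_1<\dots<J_s$. Their value is $\gtrsim\mathrm{val}(P)$ in part (a) and $\gtrsim\mathrm{val}(P)/Z$ in part (b).

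Write $\nu_i=\nu(p_{J_i})$, and let $a_i<b_i$ have logits $z(p_{J_i})\mp3w/2$. The intervals $[a_i,b_i]$ are disjoint. By stability, every $v\in J_i$ is at distance $\gtrsim w\nu_i$ from both $a_i$ and $b_i$, and
$$\mathrm{KL}\big(\mathrm{Ber}(a_i)\,\|\,\mathrm{Ber}(b_i)\big)\le\frac{(b_i-a_i)^2}{\nu(b_i)}\lesssim w^2\nu_i .$$
Put $m_i=\lceil c_0/(w^2\nu_i)\rceil$ for a small absolute constant $c_0\le1/2$. Then $m_i\le1/(w^2\nu_i)$. By Pinsker's inequality, the laws of $m_i-1$ samples from these two distributions are within total variation distance $1/2$.

The contexts are the pairs $(i,j)\in[s]\times[g]$ and one dummy context. Let $\mathcal H_0$ contain all functions with $h(i,j)\in\{a_i,b_i\}$ and value 0 at the dummy context.

Draw $h^\star$ uniformly from $\mathcal H_0$. Present each pair $(i,j)$ exactly $m_i$ times, in a fixed order, with independent outcomes from $\mathrm{Ber}(h^\star(i,j))$. This takes at most $g\cdot\mathrm{time}(P)\le T$ rounds. Fill the remaining rounds with the dummy context and outcome 0, where every hypothesis has zero loss.

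**Tests and benchmark loss.** Each superlevel set of a hypothesis is either the whole space or has the form
$$\{(i',j):i'>i\}\cup(\{i\}\times A),\qquad A\subseteq[g].$$
So there are at most $2(s2^g+1)\le8^gT$ tests.

By stability, every fixed $h\in\mathcal H_0$ has expected loss $O(\nu_iG(p_{J_i}))$ in a round with context $(i,j)$. Hence $\mathbb EL^\circ_\ell\lesssim g\cdot\mathrm{cost}(P)$ for $\mathcal H_0$ and for each nonempty subclass.

**A two-point bound.** Consider a round $t$ with context $(i,j)$. The laws of $p_t$ given $h^\star(i,j)=a_i$ and given $h^\star(i,j)=b_i$ are within total variation distance $1/2$. Consequently, if $\Gamma\ge0$ satisfies $\Gamma(a_i,p)+\Gamma(b_i,p)\ge\Delta$ for all $p$, then
$$\mathbb E\,\Gamma(h^\star(i,j),p_t)\ge\Delta/4. \tag{9}$$

By (1), the expected excess loss of forecasting $p$ when the true mean is $q$ equals
$$\mathcal E(q,p)=\int|q-v|\;\mathbf 1\{v\text{ acts differently under }p\text{ and }q\}\,d\mu(v).$$
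For every $v\in J_i$, the action under $p$ differs from the action under exactly one of $a_i$ and $b_i$. Therefore
$$\mathcal E(a_i,p)+\mathcal E(b_i,p)\gtrsim w\nu_i\,\mu(J_i). \tag{10}$$

**Part (a).** Use the class $\mathcal H_0$ and compare with $h^\star$. By (9) and (10), the expected ordinary regret is at least a constant times
$$g\sum_im_i\,w\nu_i\,\mu(J_i)\gtrsim\frac gw\sum_i\mu(J_i). \tag{11}$$

**Part (b).** Say that $h\in\mathcal H_0$ has *center* $r\in\{0,\dots,s\}$ if $h(i,\cdot)=b_i$ for all $i\le r-2$ and $h(i,\cdot)=a_i$ for all $i\ge r+2$. Use the subclass of functions that have a center. It has at most $(s+1)8^g\le8^gT$ members.

For a forecast $p$, let $r(p)$ be the number of indices $i$ with $a_i\le p$. Let $h^p$ be the function with center $r(p)$ that agrees with $h^\star$ when $|i-r(p)|\le1$. We compare with the assignment $p\mapsto h^p$.

In a round with context $(i,j)$, true mean $q$ and forecast $p$, this assignment gains $\Gamma(q,p)=\mathcal E(q,p)-\mathcal E(q,h^p(i,j))$ in expectation. There are three cases.

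- If $|i-r(p)|\le1$, then $\Gamma(q,p)=\mathcal E(q,p)$, and (10) applies.
- If $i\le r(p)-2$, then $q\le h^p(i,j)=b_i$, and $J_{i+1}$ lies strictly between $b_i$ and $p$. Its logits exceed $z(b_i)$ by at least $2w$. So, for both values of $q$,
$$\Gamma(q,p)\ge\int_{J_{i+1}}(v-b_i)\,d\mu(v)\gtrsim w\nu_i\,\mu(J_{i+1})\gtrsim w\nu_i\,\mu(J_i).$$
- If $i\ge r(p)+2$, the same argument applies to $J_{i-1}$, which lies strictly between $p$ and $a_i$.

In every case $\Gamma\ge0$ and $\Gamma(a_i,p)+\Gamma(b_i,p)\gtrsim w\nu_i\mu(J_i)$. By (9), the quantity in (11) is a lower bound on $\mathbb E\,\mathrm{Reg}_\ell$ up to a constant. ∎

## C Extensions

### C.1 Many Outcomes

With $K$ outcomes and no contexts, the minimax expected ordinary regret for an unknown bounded proper loss is $\Theta(\sqrt{KT})$ (Luo et al., 2024). This rate also has a first-order form. The forecaster below is standard posterior sampling, and we claim only its first-order analysis.

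**Theorem 4.** *Fix a sequence $y_1,\dots,y_T\in[K]$. Let $\alpha_t=\mathbf 1+\sum_{s\le t}e_{y_s}$, and draw $p_t\sim\mathrm{Dirichlet}(\alpha_{t-1})$. For every measurable proper loss $\ell:\Delta_K\times[K]\to[0,1]$, with $L^\circ=\min_p\sum_t\ell(p,y_t)$,*
$$\mathbb E\sum_t\ell(p_t,y_t)-L^\circ\le16\sqrt{KL^\circ}+28K .$$

**Proof.** Extend $\ell$ to positive vectors by normalization, and let $H(u)=\inf_p\sum_iu_i\ell(p,i)$. This function is concave, and $\ell(u,\cdot)$ is a supergradient at $u$. Let $U_\alpha$ have independent $\mathrm{Gamma}(\alpha_i,1)$ coordinates, and put $\Phi(\alpha)=\mathbb EH(U_\alpha)$.

Raising a shape parameter by one adds an independent exponential variable to that coordinate. Hence
$$\Phi(\alpha_t)-\Phi(\alpha_{t-1})=\mathbb E\int_0^\infty e^{-s}\,\ell(U_{\alpha_{t-1}}+se_{y_t},y_t)\,ds=\mathbb E\,\ell(U_{\alpha_t},y_t).$$

Let $j=\alpha_{t-1}(y_t)$ and $\lambda_t=\mathbb E\,\ell(p_t,y_t)$. The density of $U_{\alpha_t}$ relative to $U_{\alpha_{t-1}}$ is $\xi(u)=u_{y_t}/j$. Under the law of $U_{\alpha_{t-1}}$, we have $\mathbb E(1-\xi)^4=(3j^2+6j)/j^4\le9/j^2$. For $\epsilon\in(0,1/2]$, Hölder's inequality gives
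$$\lambda_t-\big(\Phi(\alpha_t)-\Phi(\alpha_{t-1})\big)\le\lambda_t^{3/4}\sqrt{3/j}\le\epsilon\lambda_t+\min\Big\{\sqrt{3/j},\ \frac1{\epsilon^3j^2}\Big\}.$$
The last step uses $\lambda_t\le1$ for the first option in the minimum, and maximizes over $\lambda_t\ge0$ for the second.

Each pair $(y_t,j)$ occurs at most once. Splitting at $j=\epsilon^{-2}$ shows that the minimum sums to at most $6/\epsilon$ for each outcome. Also $\Phi(\alpha_0)\ge0$, and $\Phi(\alpha_T)\le H(\alpha_T)\le L^\circ+K$ by Jensen's inequality.

It follows that $(1-\epsilon)\sum_t\lambda_t\le L^\circ+7K/\epsilon$, and so
$$\sum_t\lambda_t-L^\circ\le2\epsilon L^\circ+14K/\epsilon .$$
Taking $\epsilon=\min\{1/2,\sqrt{K/L^\circ}\}$ completes the proof. ∎
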